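# Where Differential Flatness Holds and Fails for Multirotors with Thrust- or Rotor-Speed-Dependent Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the differential flatness of quadrotors from constant linear rotor drag to drag that may be thrust-dependent, anisotropic and nonlinear at once, in known wind. We assume positive thrust and a smooth drag in the rotor plane that derives from a convex potential, has slope at most $L$, and does not decrease with thrust along its principal axes. Let $\mathbf f$ be the required specific force and $\mathbf v_a$ the air-relative velocity. On the whole envelope $\mathbf f^\top(\mathbf f+L\mathbf v_a)>0$, a change of orientation and thrust coordinates removes the drag. Position and a corrected heading are therefore flat outputs there, away from the heading singularity of the drag-free model. No larger open envelope works for all such drag laws. We then let each of $n$ parallel rotors, with distinct hubs and full-rank allocation, produce drag proportional to its own speed. This model is locally flat on an open dense set if $n\ge6$, and on no open set if $n=4$ or $5$. If all hubs are assigned the airspeed of the center of mass, the threshold is five rotors.

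## I. Introduction

### A. Motivation

Faessler, Franchi and Scaramuzza [1] showed that position and heading are flat outputs of a quadrotor whose rotor drag is linear with constant coefficients. They observed that their remaining tracking error correlates with the thrust, and left thrust-dependent drag for future work. They also pointed out that the drag physically depends on the rotor speeds.

Both refinements obstruct the known proof, which finds the orientation first and the thrust afterwards. If the drag depends on the thrust, the two must be found together. The implicit function theorem does this near hover, but it does not say whether a fast trajectory has a solution, has several branches of solutions, or meets a singularity. If the drag depends on the individual rotor speeds, then even the torques affect the force.

We treat both cases. For convex drag laws that grow with thrust, Theorem 1 proves flatness on an explicit envelope, which is optimal for a given bound on the slope of the drag. With gravity as the only other force and no wind, the envelope contains every maneuver that avoids free fall and does not lose mechanical energy, however fast it is. The fourth output is in general a corrected heading. Under additional growth and tilt conditions it can be the vehicle's own heading. For drag proportional to the individual rotor speeds, Theorem 2 determines how many parallel rotors flatness requires. Four are never enough, whichever outputs are chosen.

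### B. Related Work

Flatness of the drag-free quadrotor is shown in [2]. The extension in [1] allows different coefficients along the body axes. Wang, Xu and Gao [3] let the coefficients depend on the speed, for a horizontally symmetric vehicle, and use the Hopf heading of Watterson and Kumar [4] to reduce the singular set. Yang et al. [5] write down drag proportional to the square root of the thrust, note the difficulty it causes for flatness, and work with height-dependent coefficients instead. Triangular residuals that preserve flatness are studied in [6]. Their application to quadrotors in [7] restricts the residual to positions and velocities, and names thrust dependence as an obstacle.

The controllers in [8] and [9] exploit symmetry about the thrust axis to split the drag into an axial part and a part independent of the orientation. The spherical equivalence of Pucci et al. [10] is a reduction of the same kind for axisymmetric bodies. We share the aim of reducing to a simpler vehicle, but we assume no symmetry and transform the orientation as well as the thrust. Our transformation follows the standard proof of Ehresmann's fibration theorem.

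Drag that depends on the rotor speeds is modeled in [11]. Our negative result starts from the ruled-manifold criterion of Sluis [12] and Rouchon [13]. The new step is to show that the accelerations attainable in that model violate the criterion.

## II. Nomenclature

We largely keep the symbols of [1]. Position, velocity, acceleration and jerk are $\mathbf p,\mathbf v,\mathbf a,\mathbf j$. The orientation is $\mathbf R=[\mathbf x_B\ \mathbf y_B\ \mathbf z_B]$, the body rates are $\boldsymbol\omega$, and $\mathbf z_W$ points up. The variable $\zeta=(t,\mathbf p,\mathbf v)$ ranges over an open set. For a known wind $\mathbf w(t,\mathbf p)$, put $\mathbf v_a=\mathbf v-\mathbf w$ and $\mathbf u=\mathbf R^\top\mathbf v_a$. For $\mathbf b\in\mathbb R^3$, write $\mathbf b_h=(b_x,b_y)$ and $\mathbf b_h^\perp=(-b_y,b_x)$. All model data and motions are smooth.

We use two headings.

- The heading $\psi_E$ of [1] is the azimuth of $\mathbf x_B$. We use it for $\mathbf z_B$ in the open upper hemisphere $U_E$.
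- The Hopf heading [4] is $\psi_H=2\arg(q_0+iq_3)$, where $(q_0,\dots,q_3)$ is a unit quaternion of $\mathbf R$. It is defined for $\mathbf z_B\in U_H=S^2\setminus\{-\mathbf z_W\}$.

In both cases $\mathbf R\mapsto(\mathbf z_B,\psi)$ is a diffeomorphism onto $U\times S^1$. With $\mathbf n=\mathbf R^\top\mathbf z_W$, differentiation gives

$$\dot\psi_E=\frac{n_y\omega_y+n_z\omega_z}{1-n_x^2},\qquad \dot\psi_H=\omega_z+\frac{\mathbf n_h^\top\boldsymbol\omega_h}{1+n_z}.\tag{1}$$

Flatness has its usual meaning [14]. A *jet* of a system lists the time, the state, the input and all derivatives of the input. A jet of an output $\mathbf y$ lists $t,\mathbf y,\dot{\mathbf y},\dots$ Both spaces carry the product topology. The system is *flat* on a nonempty open set of jets if there are mutually inverse maps between this set and an open set of jets of $\mathbf y$ that preserve time and commute with time differentiation. Each component of these maps must be a smooth function of finitely many variables.

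## III. Model

We study the dynamics

$$\dot{\mathbf p}=\mathbf v,\qquad \dot{\mathbf v}=\mathbf a_0(\zeta)+\mathbf R\begin{bmatrix}-\mathbf d(c,\mathbf u_h,\zeta)\\ c\end{bmatrix},\qquad \dot{\mathbf R}=\mathbf R\hat{\boldsymbol\omega},\tag{2}$$

$$\mathbf J\dot{\boldsymbol\omega}=\boldsymbol\tau-\mathbf m(\zeta,\mathbf R,\boldsymbol\omega,c).\tag{3}$$

The inputs are the torque $\boldsymbol\tau$ and the mass-normalized thrust $c>0$. By thrust we mean the net force along $\mathbf z_B$, including axial aerodynamic effects. The vector $\mathbf d\in\mathbb R^2$ is the drag in the rotor plane. The term $\mathbf a_0$ collects the forces that depend on neither orientation nor thrust, and usually equals $-g\mathbf z_W$. The inertia matrix is $\mathbf J$, and $\mathbf m$ is arbitrary.

Let $\mathbf H=\partial\mathbf d/\partial\mathbf u_h$ and $\mathbf d_c=\partial\mathbf d/\partial c$. We call $\mathbf d$ *admissible* if the following hold.

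- **(A1)** $\mathbf d$ vanishes at $\mathbf u_h=0$, and $\mathbf H$ is symmetric positive semidefinite.
- **(A2)** At each point, $\mathbf d_c=\mathbf S\mathbf d$ for some symmetric positive semidefinite $\mathbf S$ that commutes with $\mathbf H$.
- **(A3)** There is a continuous $L(\zeta,\mathbf f)$, defined for $\mathbf f\ne0$, such that $\mathbf H\preceq L\mathbf I$ whenever $0<c\le\|\mathbf f\|$ and $\|\mathbf u_h\|\le\|\mathbf v_a\|$.

Condition (A1) says that the drag is the gradient of a convex potential. Condition (A2) says that more thrust does not weaken the drag along the principal axes of $\mathbf H$. Two admissible families are

$$\mathbf d=\operatorname{diag}\big(d_x(c,\zeta),d_y(c,\zeta)\big)\,\mathbf u_h,\tag{4}$$

$$\mathbf d=c^{\nu}\,\nabla_{\mathbf u_h}\Phi(\mathbf u_h,\zeta).\tag{5}$$

In (4) the coefficients are nonnegative and nondecreasing in $c$. Then $\mathbf S$ is diagonal, and $L$ can be taken as $\max(d_x,d_y)$ at $c=\|\mathbf f\|$. In (5), $\nu\ge0$ and $\Phi$ is convex in $\mathbf u_h$ with a minimum at $0$. Then $\mathbf S=(\nu/c)\mathbf I$.

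The model of [1] is (4) with constant coefficients and, in its notation, $c=c_{\rm cmd}+k_hv_h^2-d_zu_z$. The drag laws of [3] and [5] also have the form (4). Drag proportional to $\sqrt c$ or to $c$ belongs to both families.

A position trajectory requires the specific force $\mathbf f=\mathbf a-\mathbf a_0(\zeta)$. We define the *envelope*

$$\mathcal E=\{(\zeta,\mathbf f):\ \mathbf f\neq0,\ \mathbf f^\top\boldsymbol\beta>0\},\qquad\boldsymbol\beta=\mathbf f+L\mathbf v_a.\tag{6}$$

It is open. On $\mathcal E$, let $\gamma<\pi/2$ be the angle between $\mathbf f$ and $\boldsymbol\beta$, and let $\vartheta$ be the angle between $\mathbf f$ and $\mathbf z_W$.

## IV. Differential Flatness

This section shows that the drag can be removed on all of $\mathcal E$. For $0\le\lambda\le1$, set

$$\mathbf F_\lambda(\zeta,\mathbf R,c)=\mathbf R\begin{bmatrix}-\lambda\mathbf d\\ c\end{bmatrix},\qquad \mathcal S_\lambda=\{(\zeta,\mathbf R,c):c>0,\ (\zeta,\mathbf F_\lambda)\in\mathcal E\}.$$

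The force balance is $\mathbf F_1=\mathbf f$ for our vehicle and $\mathbf F_0=\mathbf f$ for the drag-free one.

We call $(\mathbf p,\chi)$, with $\chi\in S^1$, a *global flat output* on an open set $\mathcal E'\subset\mathcal E$ if two conditions hold. First, every curve $(\mathbf p,\chi)$ with $(\zeta,\mathbf f)\in\mathcal E'$ comes from exactly one motion with $c>0$. Second, the states and inputs of that motion are smooth functions of $t,\mathbf p,\dots,\mathbf p^{(4)},\chi,\dot\chi,\ddot\chi$.

**Theorem 1.**

**(a)** *Let $\mathbf d$ be admissible. For each $(\zeta,\mathbf f)\in\mathcal E$, the solutions $(\mathbf R,c)$ of $\mathbf F_1=\mathbf f$ with $c>0$ form one smooth circle, on which $\|\mathbf f\|\cos\gamma\le c\le\|\mathbf f\|$. There is a diffeomorphism*

$$\mathcal S_0\to\mathcal S_1,\quad(\zeta,\mathbf R_0,c_0)\mapsto(\zeta,\mathbf R,c),\qquad\text{with}\quad\mathbf F_1(\zeta,\mathbf R,c)=\mathbf F_0(\zeta,\mathbf R_0,c_0),$$

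*which is the identity where $\mathbf v_a=0$. For either heading, $(\mathbf p,\psi(\mathbf R_0))$ is a global flat output of (2)–(3) on the part of $\mathcal E$ where $\mathbf f/\|\mathbf f\|\in U$.*

**(b)** *Suppose in addition that $\mathbf d_c=\mu\mathbf d$ at each point, for a scalar $0\le\mu\le1/c$. This holds for (5) with $\nu\le1$. Then $(\mathbf p,\psi_E(\mathbf R))$ is a global flat output on the part of $\mathcal E$ where $\vartheta+2\gamma<\pi/2$, and $(\mathbf p,\psi_H(\mathbf R))$ is one on the part where $\vartheta+3\gamma<\pi$.*

**(c)** *Let $L>0$ be constant and $\mathbf f^\top(\mathbf f+L\mathbf v_a)<0$. For some admissible law with $\mathbf H\preceq L\mathbf I$, the equation $\mathbf F_1=\mathbf f$ has a solution with $c>0$ near which no flat output contains the position.*

### A. Orientation and Thrust

Fix $(\zeta,\mathbf f)\in\mathcal E$, and let $\mathcal C_\lambda$ be the set of solutions of $\mathbf F_\lambda=\mathbf f$ with $c>0$. We bound these solutions, show that they are regular, and then follow them from $\lambda=0$ to $\lambda=1$.

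*Bounds.* On $\mathcal C_\lambda$ we have $c=\mathbf z_B^\top\mathbf f\le\|\mathbf f\|$, so (A3) applies. By (A1),

$$\mathbf d=\bar{\mathbf H}\mathbf u_h,\qquad\bar{\mathbf H}=\int_0^1\mathbf H(c,s\mathbf u_h,\zeta)\,ds,\qquad0\preceq\bar{\mathbf H}\preceq L\mathbf I.$$

Since $\bar{\mathbf H}^2\preceq L\bar{\mathbf H}$, we obtain the familiar co-coercivity inequality $\|\mathbf d\|^2\le L\,\mathbf d^\top\mathbf u_h$. In body coordinates,

$$\mathbf R^\top\mathbf f=(-\lambda\mathbf d,\ c),\qquad\mathbf R^\top\boldsymbol\beta=(L\mathbf u_h-\lambda\mathbf d,\ c+Lu_z).$$

Hence

$$0<\mathbf f^\top\boldsymbol\beta=c(c+Lu_z)-\lambda\big(L\,\mathbf d^\top\mathbf u_h-\lambda\|\mathbf d\|^2\big)\le c(c+Lu_z).\tag{7}$$

Because $c+Lu_z\le\|\boldsymbol\beta\|$, it follows that

$$c+Lu_z>0,\qquad\|\mathbf f\|\cos\gamma\le c\le\|\mathbf f\|.\tag{8}$$

In particular, $\mathcal C=\{(\lambda,\mathbf R,c):0\le\lambda\le1,\ (\mathbf R,c)\in\mathcal C_\lambda\}$ is compact.

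*Regularity.* Vary the thrust by $\delta c$ and the orientation by $\delta\mathbf R=\mathbf R\hat{\boldsymbol\eta}$, so that $\delta\mathbf u=-\boldsymbol\eta\times\mathbf u$. Put $\boldsymbol\xi=(\eta_y,-\eta_x)$. For every $\mathbf b\in\mathbb R^3$,

$$\boldsymbol\eta\times\mathbf b=(b_z\boldsymbol\xi+\eta_z\mathbf b_h^\perp,\ -\boldsymbol\xi^\top\mathbf b_h).$$

Applying this to $\mathbf u$ and to $(-\lambda\mathbf d,c)$ gives

$$\mathbf R^\top\delta\mathbf F_\lambda=\mathbf N_\lambda\begin{bmatrix}\boldsymbol\xi\\ \delta c\end{bmatrix}+\lambda\eta_z\begin{bmatrix}\mathbf H\mathbf u_h^\perp-\mathbf d^\perp\\0\end{bmatrix},\tag{9}$$

where

$$\mathbf N_\lambda=\begin{bmatrix}\mathbf M&-\lambda\mathbf d_c\\ \lambda\mathbf d^\top&1\end{bmatrix},\qquad\mathbf M=c\mathbf I+\lambda u_z\mathbf H.$$

On $\mathcal C$, the eigenvalues of $\mathbf M$ lie between $c$ and $c+Lu_z$, so $\mathbf M\succ0$ by (8). By (A2), $\mathbf S$ commutes with $\mathbf M$, so $\mathbf M^{-1}\mathbf S\succeq0$. Taking the Schur complement yields

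$$\det\mathbf N_\lambda=\det\mathbf M\,\big(1+\lambda^2\mathbf d^\top\mathbf M^{-1}\mathbf S\mathbf d\big)\ge\det\mathbf M>0.\tag{10}$$

Thus the dependence of the drag on the thrust can only increase the determinant.

*Continuation.* With $\zeta$ as a parameter, consider the differential equation

$$\frac{d\mathbf R}{d\lambda}=\mathbf R\hat{\boldsymbol\eta},\qquad\eta_z=0,\qquad\begin{bmatrix}\boldsymbol\xi\\ dc/d\lambda\end{bmatrix}=\mathbf N_\lambda^{-1}\begin{bmatrix}\mathbf d\\0\end{bmatrix}.\tag{11}$$

It is smooth on the open set where $c>0$ and $\det\mathbf N_\lambda\neq0$, and this set contains $\mathcal C$. Since $\mathbf R^\top\partial_\lambda\mathbf F_\lambda=(-\mathbf d,0)$, equation (9) shows that $\mathbf F_\lambda$ is constant along solutions. A solution that starts in the compact set $\mathcal C$ therefore stays in it. It extends to the whole interval $[0,1]$, both forwards and backwards.

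By uniqueness and smooth dependence on initial data and parameters, the flow from $0$ to $1$ is a force-preserving diffeomorphism $\mathcal S_0\to\mathcal S_1$. Its inverse is the backward flow. It maps the circle

$$\mathcal C_0=\{(\mathbf R_0,c_0):\ c_0=\|\mathbf f\|,\ \text{the third column of }\mathbf R_0\text{ is }\mathbf f/\|\mathbf f\|\}$$

onto $\mathcal C_1$. If $\mathbf v_a=0$, then $\mathbf d=0$ and the flow is the identity.

Now let $\mathbf f/\|\mathbf f\|\in U$, and let $\chi\in S^1$ be given. Exactly one point of $\mathcal C_0$ has $\psi(\mathbf R_0)=\chi$, and it depends smoothly on $(\mathbf f,\chi)$. Its image $(\mathbf R,c)$ is the unique solution of the force balance with positive thrust and this value of $\chi$. It is a smooth function of $(t,\mathbf p,\mathbf v,\mathbf a,\chi)$. Conversely, $\chi$ is a smooth function of $(\zeta,\mathbf R,c)$.

The integration in (11) is over the auxiliary variable $\lambda$ at a fixed instant. It involves no past values of the motion.

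### B. Body Rates, Angular Accelerations and Torques

Along a curve $(\mathbf p,\chi)$, the relation $\hat{\boldsymbol\omega}=\mathbf R^\top\dot{\mathbf R}$ gives the body rates from derivatives up to $\mathbf j$ and $\dot\chi$. A second differentiation gives $\dot{\boldsymbol\omega}$ from derivatives up to $\mathbf p^{(4)}$ and $\ddot\chi$. Then (3) gives $\boldsymbol\tau$. These values are forced, and they satisfy (2)–(3). This proves (a). ∎

For later use, differentiating the force balance in time gives

$$\mathbf N_1\begin{bmatrix}\omega_y\\-\omega_x\\ \dot c\end{bmatrix}+\omega_z\begin{bmatrix}\mathbf H\mathbf u_h^\perp-\mathbf d^\perp\\0\end{bmatrix}=\mathbf R^\top\dot{\mathbf f}+\begin{bmatrix}\mathbf H(\mathbf R^\top\dot{\mathbf v}_a)_h+(\partial_\zeta\mathbf d)\,\dot\zeta\\0\end{bmatrix}.\tag{12}$$

For the model of [1], this reduces to the rate equations derived there.

### C. The Vehicle's Own Heading

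To prove (b), we show that $\psi(\mathbf R)$ is a coordinate on $\mathcal C_1$. By (9) and (10), the kernel of $\delta\mathbf F_1$ is the tangent line of $\mathcal C_1$, and it is spanned by a vector with $\eta_z=1$. We claim that this vector satisfies

$$\|\boldsymbol\eta_h\|=\|\boldsymbol\xi\|\le\tan\gamma.\tag{13}$$

The last row of (9) gives $\delta c=-\mathbf d^\top\boldsymbol\xi$. Put $\mathbf q=u_z\boldsymbol\xi+\mathbf u_h^\perp$ and $\mathbf b=\mathbf R^\top\boldsymbol\beta$, so that $b_z>0$ by (8). The first two rows give the first identity below. Adding $L\mathbf q$ gives the second:

$$c\boldsymbol\xi-\mathbf d^\perp+\mu\mathbf d\mathbf d^\top\boldsymbol\xi=-\mathbf H\mathbf q,$$

$$b_z\boldsymbol\xi+\mathbf b_h^\perp+\mu\mathbf d\mathbf d^\top\boldsymbol\xi=(L\mathbf I-\mathbf H)\mathbf q.$$

The right-hand sides have a nonpositive inner product. Rotate the coordinates of the plane so that $\mathbf d=(c\rho,0)$, and write $\mathbf b_h^\perp=b_z(k_1,k_2)$ and $\boldsymbol\xi=(\xi_1,\xi_2)$. The left-hand sides become

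$$c\,(\kappa\xi_1,\ \xi_2-\rho)\qquad\text{and}\qquad b_z\,(\kappa'\xi_1+k_1,\ \xi_2+k_2),$$

with $\kappa=1+\mu c\rho^2\in[1,1+\rho^2]$ and $\kappa'\ge1$. Therefore

$$\kappa\,\xi_1(\xi_1+k_1)+(\xi_2-\rho)(\xi_2+k_2)\le0.$$

For real numbers, $2(x+y)(x+z)\ge x^2-y^2-z^2$, since the difference is $(x+y+z)^2$. Applying this to both products gives $\kappa\xi_1^2+\xi_2^2\le\kappa k_1^2+k_2^2+\rho^2$. Consequently,

$$1+\|\boldsymbol\xi\|^2\le(1+\rho^2)(1+k_1^2+k_2^2)=\frac{\|\mathbf f\|^2\|\boldsymbol\beta\|^2}{c^2b_z^2}\le\frac1{\cos^2\gamma},$$

where the last step is (7). This proves (13).

Let $\theta$ be the angle between $\mathbf z_B$ and $\mathbf z_W$. By (8), $\mathbf z_B$ is within the angle $\gamma$ of $\mathbf f$, so $\theta\le\vartheta+\gamma$ on every $\mathcal C_\lambda$. Under the hypotheses of (b), the heading is thus defined on every $\mathcal C_\lambda$. By (1) and (13), its derivative along the tangent vector satisfies

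$$(1-n_x^2)\,\delta\psi_E\ge\cos\theta-\sin\theta\tan\gamma,\qquad\delta\psi_H\ge1-\tan(\theta/2)\tan\gamma.$$

The first bound is positive if $\vartheta+2\gamma<\pi/2$, and the second if $\vartheta+3\gamma<\pi$.

Hence $\psi:\mathcal C_1\to S^1$ is a covering. Through the flow (11) it is homotopic to the diffeomorphism $\psi:\mathcal C_0\to S^1$, so it has one sheet. The map $(\zeta,\mathbf R,c)\mapsto(\zeta,\mathbf F_1,\psi(\mathbf R))$ is therefore bijective over the stated part of $\mathcal E$. Its derivative is invertible, so its inverse is smooth. Section IV-B now completes the proof of (b). ∎

**Remark.** At $\mathbf v_a=0$ and $c\ne0$, equation (9) reads $\mathbf R^\top\delta\mathbf F_1=(c\boldsymbol\xi,\delta c)$. By (1), the Jacobian determinant of $(\mathbf R,c)\mapsto(\mathbf F_1,\psi)$ is then nonzero. If $\mathbf d$ is an analytic function of $(c,\mathbf u_h)$ alone, this determinant is analytic in $\mathbf v_a$, so it is nonzero on an open dense subset of its domain. Position and the vehicle's own heading are local flat outputs there, even outside $\mathcal E$. This argument neither locates the singularities nor excludes several branches.

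### D. Sharpness of the Envelope

To prove (c), take $\mathbf d=(\varphi(u_x),0)$ with $\varphi(0)=0$ and $0\le\varphi'\le L$. This law is admissible with $\mathbf S=0$. At $\lambda=1$, the first row of (9) is

$$(c+\varphi'(u_x)u_z)\,\eta_y-\varphi'(u_x)u_y\,\eta_z.\tag{14}$$

We make it vanish for every variation.

If $\mathbf f$ and $\mathbf v_a$ are collinear, then $\mathbf f=-\ell\mathbf v_a$ with $0<\ell<L$. Choose $\varphi(s)=\ell s$, $\mathbf z_B=\mathbf f/\|\mathbf f\|$ and $c=\|\mathbf f\|$. Then $\mathbf u=(0,0,-c/\ell)$, so $\mathbf F_1=\mathbf f$ and (14) vanishes.

Otherwise, choose $\mathbf x_B=\boldsymbol\beta/\|\boldsymbol\beta\|$. Choose $\mathbf z_B\perp\mathbf x_B$ in the plane of $\mathbf f$ and $\mathbf v_a$, with $c=\mathbf z_B^\top\mathbf f>0$. Then $u_y=0$ and $c+Lu_z=0$. Moreover, $\mathbf x_B^\top\mathbf f<0$ and $\mathbf x_B^\top\mathbf f+Lu_x=\|\boldsymbol\beta\|>0$, so

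$$0<-\mathbf x_B^\top\mathbf f<Lu_x.$$

We can therefore choose $\varphi$ with $\varphi(u_x)=-\mathbf x_B^\top\mathbf f$ and $\varphi'(u_x)=L$. Again $\mathbf F_1=\mathbf f$ and (14) vanishes.

In both cases the derivative of $(\mathbf R,c)\mapsto\mathbf F_1$ is not surjective. If a flat output contained $\mathbf p$ near this point, then varying only the entry $\mathbf a$ of its jet would give a smooth local right inverse of that map. This is a contradiction. ∎

Every point with $\mathbf f\neq0$ and $\mathbf f^\top\boldsymbol\beta=0$ is a limit of points covered by (c), as one sees by shortening $\mathbf f$. So for constant $L$, no open set of pairs with $\mathbf f\ne0$ that is larger than $\mathcal E$ works for all admissible laws. A particular law may of course allow more.

## V. Drag That Depends on the Individual Rotor Speeds

In Theorem 1, the rotors influence the drag only through the collective thrust. We now show that this restriction cannot be dropped.

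Consider $n\ge4$ rotors with axes parallel to $\mathbf z_B$ and pairwise distinct hub positions $\mathbf r_i$ in body coordinates. The inputs are the speeds $\Omega_i>0$. We keep (2), and replace the drag law and (3) by

$$\mathbf d=\sum_{i=1}^n\Omega_i\,\mathbf D\,(\mathbf u+\varepsilon\,\boldsymbol\omega\times\mathbf r_i)_h=:\boldsymbol\Lambda\boldsymbol\Omega,\tag{15}$$

$$\begin{bmatrix}c\\ \mathbf J\dot{\boldsymbol\omega}\end{bmatrix}=\mathbf G\boldsymbol\Omega^2+\mathbf K\boldsymbol\Omega+\mathbf k.\tag{16}$$

Here $\mathbf D$ is a constant positive diagonal $2\times2$ matrix, and $\boldsymbol\Omega^2$ is the componentwise square. The allocation matrix $\mathbf G\in\mathbb R^{4\times n}$ is constant, has rank four, and has positive entries in its first row. The terms $\mathbf K$ and $\mathbf k$ are arbitrary smooth functions of time and of the state $\mathbf x=(\mathbf p,\mathbf v,\mathbf R,\boldsymbol\omega)$. They can hold inflow effects, drag and flapping moments, and gyroscopic torques.

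With $\varepsilon=1$, each hub sees its own airspeed. With $\varepsilon=0$, all hubs see that of the center of mass, and the drag is proportional to $\sum_i\Omega_i$.

**Theorem 2.** *Let $\varepsilon\in\{0,1\}$. If $n\le4+\varepsilon$, the system (2), (15), (16) is flat on no open set of jets. If $n\ge5+\varepsilon$, it is flat near every jet of an open dense set.*

Call $(t,\mathbf x)$ *generic* if every $1+\varepsilon$ columns of $\boldsymbol\Lambda$ are linearly independent. Such points form an open dense set. For $\varepsilon=0$ the condition is $\mathbf u_h\ne0$. For $\varepsilon=1$, each $2\times2$ minor of $\boldsymbol\Lambda$ is a nonzero polynomial in $(\mathbf u,\boldsymbol\omega)$: first choose $\boldsymbol\omega$ with $(\boldsymbol\omega\times(\mathbf r_j-\mathbf r_i))_h\ne0$, and then choose $\mathbf u_h$.

At fixed $(t,\mathbf x)$, the accelerations $(\dot{\mathbf v},\dot{\boldsymbol\omega})$ are an invertible affine function of

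$$\mathbf P(\boldsymbol\Omega)=(\boldsymbol\Lambda\boldsymbol\Omega,\ \mathbf G\boldsymbol\Omega^2+\mathbf K\boldsymbol\Omega)\in\mathbb R^6.$$

### A. At Most $4+\varepsilon$ Rotors

*Flatness forces line segments.* We first recall the argument of [12], [13]. Suppose the system is flat on an open set, with $\mathbf x=\phi(t,\mathbf y,\dot{\mathbf y},\dots)$. Let $r$ be the highest order for which some $\partial\phi/\partial y_j^{(r)}$ is not identically zero. Such an order exists because $(t,\mathbf x)$ ranges over an open set. Restrict to the nonempty open set where this derivative is nonzero.

Changing $y_j^{(r+1)}$ by a small amount $s$ leaves $(t,\mathbf x)$ fixed and adds $s\,\partial\phi/\partial y_j^{(r)}$ to $\dot{\mathbf x}$. Since $\dot{\mathbf p}$ and $\dot{\mathbf R}$ are determined by $\mathbf x$, only the accelerations change. The corresponding inputs form a continuous curve with

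$$\mathbf P(\boldsymbol\Omega(s))=\mathbf P(\boldsymbol\Omega(0))+s\mathbf b,\qquad\mathbf b\ne0.\tag{17}$$

The correspondence of jets is a homeomorphism, and the projection of jets to $(t,\mathbf x,\boldsymbol\Omega)$ is open. We can therefore fix a generic $(t,\mathbf x)$ at which such a curve passes through every $\boldsymbol\Omega(0)$ in a nonempty open set $O\subset\mathbb R^n$.

*The accelerations determine the speeds rationally.* For a nonempty index set $I$, let $\boldsymbol\Lambda_I$ and $\mathbf G_I$ consist of the corresponding columns. Then

$$\operatorname{rank}\boldsymbol\Lambda_I+\operatorname{rank}\mathbf G_I\ge|I|+1.\tag{18}$$

Indeed, if $n=4$ or $|I|=1$, then $\operatorname{rank}\mathbf G_I=|I|$ and $\operatorname{rank}\boldsymbol\Lambda_I\ge1$. Otherwise $n=5$, $\varepsilon=1$ and $|I|\ge2$. In that case $\operatorname{rank}\boldsymbol\Lambda_I=2$, and $\operatorname{rank}\mathbf G_I\ge|I|-1$ because $\ker\mathbf G$ is a line.

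Extend $\mathbf P$ to $\mathbb C^n$. Suppose $\mathbf P(\boldsymbol\Omega+\mathbf z)=\mathbf P(\boldsymbol\Omega)$, where the nonzero entries of $\mathbf z$ are exactly those in $I$. This means

$$\boldsymbol\Lambda\mathbf z=0,\qquad2\mathbf G\operatorname{diag}(\mathbf z)\,\boldsymbol\Omega=-\mathbf G\mathbf z^2-\mathbf K\mathbf z.$$

The first equation confines $\mathbf z$ to a set of dimension at most $|I|-\operatorname{rank}\boldsymbol\Lambda_I$. For each such $\mathbf z$, the second confines $\boldsymbol\Omega$ to a set of dimension at most $n-\operatorname{rank}\mathbf G_I$. By (18), the pairs $(\mathbf z,\boldsymbol\Omega)$ form a constructible set of dimension at most $n-1$. Taking the union over $I$, we see that every $\boldsymbol\Omega$ outside a proper algebraic subset of $\mathbb C^n$ is the only complex preimage of $\mathbf P(\boldsymbol\Omega)$.

A dominant map of irreducible complex varieties whose general fiber is one point is birational [15, Lecture 7]. We apply this to $\mathbf P$, as a map onto the closure of its image. It gives a polynomial map $\mathbf Q$ and a polynomial $q$ such that

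$$q(\mathbf P(\boldsymbol\Omega))\,\boldsymbol\Omega=\mathbf Q(\mathbf P(\boldsymbol\Omega)),\qquad q\circ\mathbf P\not\equiv0.\tag{19}$$

*The segments cannot exist.* Choose $\boldsymbol\Omega(0)\in O$ with $q(\mathbf P(\boldsymbol\Omega(0)))\ne0$. By (17) and (19), $\boldsymbol\Omega(s)$ agrees near $s=0$ with a rational function of $s$, which we denote by the same symbol. It is real on an interval, hence at every real $s$ that is not a pole. Equation (17) holds for it identically.

The thrust component of (17) reads

$$\sum_iG_{1i}\Omega_i(s)^2+\sum_iK_{1i}\Omega_i(s)=O(s)\qquad(s\to+\infty).$$

All $G_{1i}$ are positive, so $\|\boldsymbol\Omega(s)\|=O(\sqrt s)$. A rational function with this growth is bounded as $s\to+\infty$. Then so is $\mathbf P(\boldsymbol\Omega(s))$, which contradicts $\mathbf b\ne0$. This proves the first assertion.

### B. At Least $5+\varepsilon$ Rotors

Number the rotors so that the first four columns of $\mathbf G$ form an invertible matrix $\mathbf G_4$.

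Let $\varepsilon=1$. The Jacobian determinant of $\mathbf P$ with respect to $\Omega_1,\dots,\Omega_6$ is a polynomial in $\boldsymbol\Omega$. Its coefficient of $\Omega_1\Omega_2\Omega_3\Omega_4$ is

$$\pm16\det\mathbf G_4\,\det\boldsymbol\Lambda_{\{5,6\}},$$

which is nonzero at generic $(t,\mathbf x)$. So on an open dense set, $\Omega_1,\dots,\Omega_6$ are locally smooth functions of $t,\mathbf x,\dot{\mathbf v},\dot{\boldsymbol\omega}$ and the remaining speeds. The position, three local coordinates of $\mathbf R$, and $\Omega_7,\dots,\Omega_n$ form a flat output there.

Let $\varepsilon=0$, and put $\sigma=\sum_i\Omega_i$. The same computation, with the row $(1,\dots,1)$ in place of $\boldsymbol\Lambda$, gives the coefficient $\pm16\det\mathbf G_4$. So on an open dense set, $(\sigma,c,\dot{\boldsymbol\omega},\Omega_6,\dots,\Omega_n)$ are local input coordinates. The drag is $\sigma\mathbf D\mathbf u_h$. By the Remark in Section IV-C, with $\sigma$ as a parameter, $(\mathbf R,c)$ is locally a smooth function of $(\zeta,\mathbf f,\psi_H,\sigma)$ on a further open dense subset. Differentiation gives $\boldsymbol\omega$ and $\dot{\boldsymbol\omega}$, and hence all the speeds. Thus $(\mathbf p,\psi_H,\sigma,\Omega_6,\dots,\Omega_n)$ is a flat output. ∎

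These positive statements are local, and we make no claim for them at hover. For $\varepsilon=1$, the construction uses the drag itself as lateral actuation.

## VI. Control Law

We return to the model of Section III, with an admissible drag. For a reference in the domain of Theorem 1(a), feed-forward terms follow by computing the drag-free orientation, integrating (11), and differentiating as in Section IV-B.

Position feedback does not need (11). Treat $c$ as a controller state, and assume that the commanded body rates are realized exactly. Evaluate $\mathbf a$ from (2) and set

$$\mathbf j_{\rm des}=\mathbf j_{\rm ref}-k_a(\mathbf a-\mathbf a_{\rm ref})-k_v(\mathbf v-\mathbf v_{\rm ref})-k_p(\mathbf p-\mathbf p_{\rm ref}).$$

Choose any $\omega_z$, put $\dot{\mathbf f}=\mathbf j_{\rm des}-\dot{\mathbf a}_0$, and solve (12) for $\omega_x$, $\omega_y$ and $\dot c$. This is standard feedback linearization, and (10) guarantees that it has no singularity in $\mathcal S_1$. For as long as the motion stays there, the position error obeys the linear equation with characteristic polynomial $s^3+k_as^2+k_vs+k_p$.

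## VII. Comparison to Other Flatness Results

The flatness maps of [1], [3] and [5] use an in-plane drag that is independent of the thrust and, at fixed position and velocity, linear in $\mathbf u_h$. The residual force in [7] depends on neither thrust nor orientation, and corresponds to our $\mathbf a_0$. Theorem 1 allows thrust dependence, nonlinearity and anisotropy together, and gives existence, uniqueness and regularity on an explicit set. Its cost is the integration of (11). Where the earlier closed formulas apply they are cheaper, and they can remain valid outside $\mathcal E$.

To indicate the size of our domains, take the coefficients that [1] identified on a circle, and scale them from the nominal thrust $c_*=13.24\ \mathrm{m/s^2}$ of that flight:

$$\mathbf d=\sqrt{c/c_*}\ \operatorname{diag}(0.544,\,0.386)\,\mathrm s^{-1}\ \mathbf u_h,\qquad L=0.544\sqrt{\|\mathbf f\|/c_*}\ \mathrm s^{-1}.$$

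With $\mathbf a_0=-g\mathbf z_W$ and no wind, this model gives the following values.

- Every level flight at constant speed lies in $\mathcal E$, because $\mathbf f^\top\mathbf v=0$.
- Unaccelerated flight in any direction lies in $\mathcal E$ up to $20\ \mathrm{m/s}$.
- On the circle of radius $1.8\ \mathrm m$ at $5\ \mathrm{m/s}$ flown in [1], $\vartheta\approx55^\circ$ and $\gamma\approx10^\circ$. Theorem 1(b) therefore applies with the heading of [1].
- With the Hopf heading, Theorem 1(b) covers steady straight level flight up to $36\ \mathrm{m/s}$.

These values are computed from the model. We report no flight experiments.

## VIII. Conclusion

For admissible drag and positive thrust, a quadrotor is equivalent to the drag-free one wherever $\mathbf f^\top(\mathbf f+L\mathbf v_a)>0$, and this envelope is optimal for the class of laws with slope at most $L$. This covers the thrust-dependent drag left open in [1]. When the drag is instead proportional to the individual rotor speeds, as in (15)–(16), a quadrotor has no flat output on any open set. Flatness returns on an open dense set with five rotors if all hubs share one airspeed, and with six if each has its own. We have not determined the largest domain on which the vehicle's own heading is a global flat output, since the conditions of Theorem 1(b) are only sufficient.

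## References

[1] M. Faessler, A. Franchi, and D. Scaramuzza, "Differential flatness of quadrotor dynamics subject to rotor drag for accurate tracking of high-speed trajectories," *IEEE Robot. Autom. Lett.*, vol. 3, no. 2, pp. 620–626, 2018.

[2] D. Mellinger and V. Kumar, "Minimum snap trajectory generation and control for quadrotors," *IEEE ICRA*, 2011.

[3] Z. Wang, C. Xu, and F. Gao, "Robust trajectory planning for spatial-temporal multi-drone coordination in large scenes," arXiv:2109.08403.

[4] M. Watterson and V. Kumar, "Control of quadrotors using the Hopf fibration on SO(3)," *Proc. Int. Symp. Robotics Research*.

[5] T. Yang, K. Chai, J. Ji, Y. Wu, C. Xu, and F. Gao, "Ground-effect-aware modeling and control for multicopters," arXiv:2506.19424.

[6] F. Yang, J. Welde, and N. Matni, "Learning flatness-preserving residuals for pure-feedback systems," arXiv:2504.04324.

[7] P.-A. Hsieh, F. Yang, N. Matni, and M. A. Hsieh, "Flatness-preserving residual learning for real-time tight quadrotor formation flight," arXiv:2607.12275.

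[8] S. Omari, M.-D. Hua, G. Ducard, and T. Hamel, "Nonlinear control of VTOL UAVs incorporating flapping dynamics," *IEEE/RSJ IROS*, 2013.

[9] J.-M. Kai, G. Allibert, M.-D. Hua, and T. Hamel, "Nonlinear feedback control of quadrotors exploiting first-order drag effects," *IFAC World Congress*, 2017.

[10] D. Pucci, T. Hamel, P. Morin, and C. Samson, "Nonlinear feedback control of axisymmetric aerial vehicles," arXiv:1403.5290.

[11] J. Svacha, K. Mohta, and V. Kumar, "Improving quadrotor trajectory tracking by compensating for aerodynamic effects," *ICUAS*, 2017.

[12] W. M. Sluis, "A necessary condition for dynamic feedback linearization," *Systems Control Lett.*, vol. 21, 1993.

[13] P. Rouchon, "Necessary condition and genericity of dynamic feedback linearization," *J. Math. Systems Estim. Control*, vol. 4, 1994.

[14] M. Fliess, J. Lévine, P. Martin, and P. Rouchon, "A Lie–Bäcklund approach to equivalence and flatness of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 44, no. 5, 1999.

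[15] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.
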